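\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{{H^2_h}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Sensitivity of Free-Boundary Least-squares Quasiconformal Maps via the Distance to Singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares quasiconformal (LSQC) operator turns a facewise constant Beltrami coefficient $\mu$ and two pinned vertices into a free-boundary map. Xu and Lui stated that it is Lipschitz on every ball $\|\mu\|_\infty\le L<1$. We correct and sharpen this theorem on quasi-uniform meshes of size $h$. The pinned system loses rank on a set $\Sigma$ of coefficients, and for pins at distance $d$ the statement holds exactly when $L$ is below a threshold of order $h/d$. Our main theorem applies on both sides of this threshold. For every $L<1$, fixed $d$, and $\mu$ bounded in a discrete $W^{1,p}$ norm with $p>2$, the derivative of the vertex vector, from $\ell^\infty$ to $\ell^2$, has norm comparable to $h^{-2}+\dist_{L^2}(\mu,\Sigma)^{-2}$. From discrete $W^{1,p}$ to discrete $H^2$ we obtain a mesh-independent Lipschitz estimate with optimal dependence on the distance to $\Sigma$. It is uniform over the whole class if the pins are close enough or $\mu$ varies slowly enough, and it fails for $p=2$.
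\end{abstract}

\section{Introduction}

Free-boundary maps are needed when a surface must be flattened or matched and the shape of its image is part of the answer. Texture mapping, area-preserving parameterization and the registration of partial scans are typical cases. To control distortion, one can optimize over the Beltrami coefficient $\mu$ and recover the map by least squares. On a triangulated domain $\Omega$ with pinned vertices $p_1,p_2$, the least-squares quasiconformal (LSQC) map is
\[
f_\mu=\operatorname*{argmin}\Big\{\frac12\int_\Omega|\db f-\mu\,\partial f|^2:\ f\text{ continuous and piecewise linear},\ f(p_i)=q_i\Big\}.
\]
Gradient-based optimization depends on how $f_\mu$ responds to changes of $\mu$. The main stability theorem of Xu and Lui \cite[Theorem 2]{XL} asserts that the vector $X(\mu)$ of vertex values satisfies
\begin{equation}\label{eq:XL}
\|X(\mu)-X(\nu)\|_{\ell^2}\le C\|\mu-\nu\|_\infty\qquad\text{for }\|\mu\|_\infty,\|\nu\|_\infty\le L<1,
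\end{equation}
with $C$ depending on $L$, the shape regularity and the pins. The constant comes from compactness on a fixed mesh, together with the assertion that the pinned system has full rank. Two questions remain: (i) for which coefficients is the problem \textbf{well posed}, and (ii) what is the \textbf{true size of the sensitivity} on fine meshes?

\paragraph{Related work on least-squares mapping and its conditioning.}
The earlier results fall into two groups.

\paragraph{(A) Free-boundary least-squares maps.}
L\'evy et al.\ \cite{LPRM} introduced least-squares conformal maps and an incremental argument for the rank of their matrix. Qiu, Lam and Lui \cite{QLL} extended the method to Beltrami coefficients. Full rank for any two pins is stated in \cite[Proposition 2.14]{QLL}, in \cite[Proposition 1]{XL}, and in the later paper \cite[Proposition 4.4]{XL2}. The incremental argument works when the pins span an edge. We show that the conclusion is false in general. The work closest to ours is \cite{XL}, and we know of no later improvement of \eqref{eq:XL}.

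\paragraph{(B) Convergence and conditioning.}
Porter and Shimauchi \cite{PS} and Dym, Lipman and Slutsky \cite{DLS} proved convergence of piecewise linear schemes in which boundary conditions select the solution. Yi and Choi \cite{YC} computed the sensitivity of a spherical Beltrami correction to changes of chart. These results do not concern the two-pin problem, whose continuum version has infinitely many solutions. That a condition number should be governed by the distance to the nearest ill-posed problem is a classical principle; see Demmel \cite{De}. Here the difficulty is that only $\mu$ may be perturbed, and that the constants must not depend on the mesh.

\paragraph{\textit{Methodology}}
Continuity across the edges ties the jumps of $\partial f$ to those of $\mu$ and of the residual. The residual, divided by the mesh size $h$, therefore controls discrete second derivatives. If it is very small, $\partial f$ has an approximate logarithm, which we obtain by a Lipschitz truncation in the spirit of Acerbi and Fusco \cite{AF}. In logarithmic variables the continuity equations have a uniformly surjective linearization. The iteration of Graves \cite{Gr} then produces a singular coefficient near $\mu$.

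The compatibility of triangle shapes is classically expressed as trivial holonomy (see, e.g., \cite{FZ}), and Lam and Pinkall \cite{LP} developed a related infinitesimal theory. We also use the regularity of Beltrami equations with Sobolev coefficients \cite{CFMOZ}, and we reprove the elementary case that we need.

\paragraph{\textit{Contributions}}
Let $\Sigma$ be the set of coefficients for which the minimizer is not unique, and let $d=|p_1-p_2|$. On quasi-uniform meshes we prove the following.
\begin{enumerate}
\item \textbf{Range of validity.} A finite constant exists in \eqref{eq:XL} if and only if $L<L_*$, where $L_*\asymp h/d$ (Theorem \ref{thm:range}).
\item \textbf{Two-sided sensitivity estimate.} For every $L<1$ and every coefficient bounded in discrete $W^{1,p}$, $p>2$, we determine the norm of the derivative up to mesh-independent factors (Theorem \ref{thm:main}). For pins at a fixed distance, this class contains every ball on which \eqref{eq:XL} is true. We thus find the order of its best constant (Corollary \ref{cor:best}).
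\item \textbf{Mesh-independent stability.} The operator is Lipschitz from discrete $W^{1,p}$ to discrete $H^2$, uniformly in $h$, on explicit convex sets of coefficients with arbitrary $L<1$ (Corollary \ref{cor:uniform}).
\item \textbf{Necessity of the hypotheses.} The uniform estimate fails for $p=2$, and it fails on meshes that are only shape regular (Section \ref{sec:examples}).
\end{enumerate}

\paragraph{Roadmap}
Section \ref{sec:background} fixes the notation. Section \ref{sec:singular} studies $\Sigma$. Section \ref{sec:sensitivity} states and proves the main theorem and its corollaries. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusions} concludes.

\section{Mathematical Background}\label{sec:background}

\subsection{Quasiconformal Mappings}
Write $\partial f=f_z$ and $\db f=f_{\bar z}$. Let $\mathcal C$ and $S$ be the Cauchy and Beurling transforms. We use three standard facts \cite[Chapters 3--5]{AIM}.
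\begin{itemize}
\item[(Q1)] For compactly supported $\psi\in L^2(\CC)$, $\db\mathcal C\psi=\psi$ and $\partial\mathcal C\psi=S\psi$. The operator $S$ commutes with derivatives and is an isometry of $L^2$. It is bounded on $L^t$ for $1<t<\infty$, with norm tending to $1$ as $t\to2$.
\item[(Q2)] If $\mu$ has compact support and $\|\mu\|_\infty\le L<1$, then $F=z+\mathcal C(I-\mu S)^{-1}\mu$ is a quasiconformal homeomorphism of $\CC$ with $\db F=\mu\,\partial F$. For an increasing function $\eta_L$ depending only on $L$, and $y\ne x$,
\[
|F(z)-F(x)|\le\eta_L\big(|z-x|/|y-x|\big)\,|F(y)-F(x)|.
\]
\item[(Q3)] If $f\in W^{1,2}_{\rm loc}$ is nonconstant on a domain and $|\db f|\le L|\partial f|$ with $L<1$, then $\partial f\ne0$ almost everywhere.
\end{itemize}

\subsection{Discrete Setup and Notation}
Let $\DD$ be the unit disk and $\Omega$ a convex polygon with $\frac12\DD\subset\Omega\subset\DD$. This includes the usual polygonal approximations of the disk. We fix a conforming triangulation of $\Omega$ whose faces have diameter at most $h$ and inradius at least $h/\kappa$. The barycenter of a face $T$ is $z_T$. The pins are distinct vertices, so $d\ge2h/\kappa$. We take $q_1=0$ and $q_2=1$, since the general minimizer is $q_1+(q_2-q_1)f_\mu$. Thus $f_0=(z-p_1)/(p_2-p_1)$.

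The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$. Until Section \ref{sec:sensitivity} they depend only on $\kappa$ and the exponents involved, unless stated otherwise.

Let $P_h$ be the space of complex facewise constant functions and $V_h$ the space of complex continuous piecewise linear functions. The subspace $V_{h,0}\subset V_h$ consists of those vanishing at both pins. We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm, $\langle a,b\rangle=\int_\Omega a\bar b$, and $a_U$ for the mean of $a$ over $U$.

Orient each interior edge $e$, regard it as a complex number, and put $\omega_e=\bar e/e$. The jump $[a]_e=a^+-a^-$ is the value on the left of $e$ minus the value on the right. For $a\in P_h$ and $f\in V_h$ define
\begin{gather*}
(\nabla_ha)_T=h^{-1}\sum_{\text{interior }e\subset T}|[a]_e|,\qquad \|a\|_{1,q}=\|a\|_q+\|\nabla_ha\|_q,\qquad \|a\|_*=h^{-1}\|a\|_2,\\
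\|f\|_\HH=\|f\|_2+\|\partial f\|_{1,2}+\|\db f\|_{1,2}.
\end{gather*}
The Euclidean norm of a vector indexed by vertices, edges or faces is $\|\cdot\|_{\ell^2}$. The vertex vector of $f$ has norm $\asymp h^{-1}\|f\|_2$, and
\begin{equation}\label{eq:inverse}
\begin{gathered}
\|a\|_*\asymp\|a\|_{\ell^2},\qquad\|\nabla_ha\|_2\asymp\|[a]\|_{\ell^2},\\
\|a\|_\infty+\|a\|_{1,2}\le C\|a\|_*,\qquad\|a\|_{1,q}\le Ch^{-1}\|a\|_\infty .
\end{gathered}
\end{equation}

The radial map from $\Omega$ to $\DD$ is bi-Lipschitz with absolute constants. Hence the Poincar\'e, Sobolev and Trudinger inequalities hold uniformly in $\Omega$. By reflection and cutoff, each $g\in W^{1,t}(\Omega)$ has an extension supported in $2\DD$, with comparable $W^{1,t}$ norm and no larger supremum. For a Lipschitz function on a bounded convex domain $U$ we have \cite[Lemma 7.16]{GT}
\begin{equation}\label{eq:riesz}
|g(x)-g_U|\le\frac{(\diam U)^2}{2|U|}\int_U\frac{|\nabla g(y)|}{|x-y|}\,dy .
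\end{equation}
We use this for $U=\Omega\cap\{|z-x_0|<t\}$ with $x_0\in\overline\Omega$ and $t\le4$, where $|U|\ge ct^2$.

Let $Ja\in V_h$ take at each vertex the average of $a$ over the adjacent faces; this is a standard device (cf.\ \cite{Br}). For $G\in P_h$, let $G^\sharp_T$ be the maximum of $|G|$ over the faces touching $T$, so that $\|G^\sharp\|_q\le C\|G\|_q$. Summing jumps around a vertex gives
\begin{equation}\label{eq:J}
|Ja-a|+h|\nabla Ja|\le Ch(\nabla_ha)^\sharp,\qquad\|Ja\|_\infty\le\|a\|_\infty .
\end{equation}
In particular $\|Ja-a\|_\infty\le Ch^{1-2/q}\|\nabla_ha\|_q$. The continuum inequalities therefore transfer to $P_h$. For $q<\infty$ and $p>2$,
\begin{equation}\label{eq:sobolev}
\begin{gathered}
\|a-a_\Omega\|_q\le C_q\|\nabla_ha\|_2,\qquad\|a\|_\infty\le C\|a\|_{1,p},\qquad\|ab\|_{1,2}\le C\|a\|_{1,p}\|b\|_{1,2},\\
\|e^{|a|}\|_q\le C_{q,A}\quad\text{if }\|a\|_{1,2}\le A .
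\end{gathered}
\end{equation}
The product bound uses $\nabla_h(ab)\le\|a\|_\infty\nabla_hb+|b|\nabla_ha$. Also $\diam f(\Omega)\le C\|\nabla f\|_4\le C\|f\|_\HH$. We use \eqref{eq:inverse} and \eqref{eq:sobolev} freely.

Put $D_\mu f=\db f-\mu\,\partial f$ and $\mathcal S=\{\mu\in P_h:\|\mu\|_\infty<1\}$. The \emph{singular set} and the truncated distance to it are
\[
\Sigma=\{\mu\in\mathcal S:\ D_\mu v=0\text{ for some }0\ne v\in V_{h,0}\},\qquad
\delta(\mu)=\min\Big\{1,\inf_{\nu\in\Sigma}\|\mu-\nu\|_*\Big\}.
\]
The set $\Sigma$ is closed in $\mathcal S$, and the minimizer is unique exactly when $\mu\notin\Sigma$. It is then determined by the normal equations $\langle D_\mu f_\mu,D_\mu v\rangle=0$, $v\in V_{h,0}$. So $\cF(\mu)=f_\mu$ is smooth on $\mathcal S\setminus\Sigma$. With $\xi=\nu-\mu$, the normal equations for $\mu$ and $\nu$ give
\begin{equation}\label{eq:difference}
\langle D_\nu(f_\nu-f_\mu),D_\nu v\rangle=\langle\xi\,\partial f_\mu,D_\nu v\rangle+\langle D_\mu f_\mu,\xi\,\partial v\rangle,\qquad v\in V_{h,0}.
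\end{equation}

\section{Properties of the Singular Set}\label{sec:singular}

We begin with the consequences of continuity across edges. Since $\Omega$ is simply connected, a vector indexed by the interior edges has the form $[y]$, $y\in P_h$, if and only if its signed sum around each interior vertex vanishes. Below, $\log(1+\omega\mu)$ is the principal logarithm.

\begin{proposition}\label{prop:edge}
A pair $(a,b)\in P_h^2$ equals $(\partial f,\db f)$ for some $f\in V_h$ if and only if $[a+\omega b]=0$. If $\|\mu\|_\infty\le L<1$, $a=\partial f$ and $r=D_\mu f$, then
\begin{equation}\label{eq:edge}
[(1+\omega\mu)a]=-\omega[r],\qquad(1-L)\,|[a]|\le|[\mu]|\min(|a^+|,|a^-|)+|[r]| .
\end{equation}
In particular $\dim\ker D_\mu\le2$. Suppose also that $\max|[\mu]|\le c(\kappa,L)$ and that $g\in\ker D_\mu$ is nonconstant. Then, after multiplying $g$ by a nonzero constant, there is $y\in P_h$ with
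\begin{equation}\label{eq:log}
\partial g=e^y,\qquad y_\Omega=0,\qquad[y+\log(1+\omega\mu)]=0 .
\end{equation}
\end{proposition}

\begin{proof}
The condition $[a+\omega b]=0$ says that $a\,dz+b\,d\bar z$ has continuous tangential components, so that it is closed and hence exact. Substituting $b=\mu a+r$ gives the identity in \eqref{eq:edge}. It can be written as $(1+\omega\mu^\pm)[a]=-\omega[\mu]a^\mp-\omega[r]$, which gives the inequality.

If $r=0$, the value of $a$ on one face determines it on all faces, and $a$ vanishes everywhere or nowhere. In the second case $\theta=-[\log(1+\omega\mu)]$ satisfies $e^\theta=a^+/a^-$. Its signed sum around an interior vertex lies in $2\pi i\mathbb Z$, and so vanishes if the jumps of $\mu$ are small. Then $\theta=[y]$, and $ae^{-y}$ is constant.
\end{proof}

Let $\cB_L=\{\mu\in P_h:\|\mu\|_\infty\le L\}$, $0<L<1$. Let $\Lambda(L)$ be the best constant in \eqref{eq:XL}, with $\Lambda(L)=\infty$ if $\cB_L$ meets $\Sigma$. Put $L_*=\min_{\nu\in\Sigma}\|\nu\|_\infty$, or $L_*=1$ if $\Sigma$ is empty.

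\begin{theorem}[range of validity]\label{thm:range}
\leavevmode
\begin{enumerate}
\item $\Lambda(L)<\infty$ if and only if $L<L_*$, and $L_*\asymp h/d$.
\item If $Ch/d\le L<1$, then $X$ is unbounded on $\cB_L\setminus\Sigma$.
\item If the pins span an edge, then $L_*=1$. For each $L$ and all small $h$ we then have $\log\Lambda(L)\asymp1/h$, with constants depending on $\kappa$ and $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $L<L_*$, then $X$ is smooth near the compact convex set $\cB_L$. This proves the equivalence.

For $0<|\beta|\le c/h$, let $g_\beta\in V_h$ interpolate $G(z)=e^{\beta(z-p_1)}$ at the vertices. Taylor's formula gives, on each face,
\[
|\partial g_\beta-G'(z_T)|+|\db g_\beta|\le C|\beta|h\,|G'(z_T)| .
\]
Thus $\mu_\beta=\db g_\beta/\partial g_\beta$ satisfies $\|\mu_\beta\|_\infty\le C|\beta|h<1$. By Proposition \ref{prop:edge}, $\ker D_{\mu_\beta}$ is spanned by $1$ and $g_\beta$.

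If $h/d$ is small, we may take $\beta_0=2\pi i/(p_2-p_1)$. Then $0\ne g_{\beta_0}-1\in V_{h,0}$, so $\mu_{\beta_0}\in\Sigma$ and $L_*\le Ch/d$. If $h/d$ is not small, this bound is trivial. Whenever $e^{\beta(p_2-p_1)}\ne1$, we have $\mu_\beta\notin\Sigma$ and
\begin{equation}\label{eq:exp}
f_{\mu_\beta}=\frac{g_\beta-1}{e^{\beta(p_2-p_1)}-1}.
\end{equation}
Taking $\beta=t\beta_0$ with $t\uparrow1$ proves part 2.

Now let $\|\nu\|_\infty\le c_1h/d$ and let $g\in\ker D_\nu$ be nonconstant. At most $Cd/h$ faces meet the segment from $p_1$ to $p_2$, and they are connected through edges. Across each edge, $\partial g$ changes by a factor $1+O(\|\nu\|_\infty)$. Normalize $\partial g=1$ on one of these faces. If $c_1$ is small, then $|\partial g-1|+|\db g|\le\frac12$ on all of them. Integration along the segment gives $|g(p_2)-g(p_1)|\ge d/2$. Hence $\nu\notin\Sigma$, and part 1 follows.

Suppose that the pins span an edge. Let $\mu\in\cB_L$, $v\in V_{h,0}$ and $r=D_\mu v$. On a face containing that edge, $(1+\omega\mu)\partial v=-\omega r$. Every other face is reached by crossing at most $C/h$ edges. So \eqref{eq:edge} gives $\|\nabla v\|_\infty\le e^{C/h}\|D_\mu v\|_2$, and $L_*=1$. Since $\|D_\mu f_\mu\|_2\le\|D_\mu f_0\|_2\le C/h$, it also gives $\|\nabla f_\mu\|_\infty\le e^{C/h}$. Then \eqref{eq:difference} with $v=f_\nu-f_\mu$ yields $\Lambda(L)\le e^{C/h}$.

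For the reverse bound, take a vertex $x$ with $|x-p_1|\ge\frac12$. Choose $\beta$ with $|\beta|=cL/h$ and $\beta(x-p_1)>0$. Then $\mu_\beta\in\cB_L$, and \eqref{eq:exp} gives $|f_{\mu_\beta}(x)|\ge\frac12(e^{cL/(2h)}-1)$, whereas $|f_0(x)|\le C/h$.
\end{proof}

So for fixed $L$ and $d$, estimate \eqref{eq:XL} fails on every sufficiently fine mesh of our class, however the minimizer is chosen on $\Sigma$. To measure distances to $\Sigma$, we will solve the last equation in \eqref{eq:log} for $y$ and the coefficient together. Its linearization is
\[
\cL_\mu(\zeta,m)=\Big[\zeta+\frac{\omega m}{1+\omega\mu}\Big],\qquad(\zeta,m)\in P_h^2 .
\]

\begin{proposition}\label{prop:onto}
If $\|\mu\|_\infty\le L<1$, then $\cL_\mu$ has a linear right inverse $\eta\mapsto(\zeta,m)$ with $\|\zeta\|_{1,2}+\|m\|_*\le C(\kappa,L)\|\eta\|_{\ell^2}$.
\end{proposition}

\begin{proof}
Let $\phi\in V_h$ vanish on $\partial\Omega$, and let $\phi_e$ be its increment along $e$. Let $e_1,e_2,e_3$ be the counterclockwise edges of a face $T$. On $T$ we have $\phi_{e_j}=(e_j+\mu_T\bar e_j)\partial\phi+\bar e_jD_\mu\phi$. Regrouping by faces and using $\sum_j\bar e_j=0$, we get
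\begin{equation}\label{eq:pairing}
\sum_e\Big[\frac{\omega m}{1+\omega\mu}\Big]_e\phi_e=\sum_Tm_T\,c_T\,(D_\mu\phi)_T,\qquad c_T=\sum_{j=1}^3\frac{\bar e_j^{\,2}}{e_j+\mu_T\bar e_j}.
\end{equation}
If $\sum x_j=\sum y_j=0$, then $\sum_{j=1}^3x_j^2/y_j=-(x_1y_2-x_2y_1)^2/(y_1y_2y_3)$. Since $\bar e_1e_2-\bar e_2e_1=4i|T|$, this gives
\[
c_T=\frac{16|T|^2}{\prod_j(e_j+\mu_T\bar e_j)},\qquad\text{so}\qquad|c_T|\ge ch .
\]

The zero boundary values give $\|\partial\phi\|_2=\|\db\phi\|_2$, and therefore $\|D_\mu\phi\|_2\ge(1-L)\|\partial\phi\|_2$. Hence $|\sum_e\eta_e\phi_e|\le C\|\eta\|_{\ell^2}\|D_\mu\phi\|_2$. By the Riesz theorem there is $k\in P_h$, linear in $\eta$, with $\|k\|_2\le C\|\eta\|_{\ell^2}$ and $\sum_e\eta_e\phi_e=\int_\Omega kD_\mu\phi$ for all such $\phi$.

Put $m_T=|T|k_T/c_T$, so that $\|m\|_*\le C\|\eta\|_{\ell^2}$. Taking nodal basis functions in \eqref{eq:pairing} shows that $\eta-\cL_\mu(0,m)$ has zero signed sum around each interior vertex. It therefore equals $[\zeta]$ with $\zeta_\Omega=0$, and \eqref{eq:sobolev} bounds $\zeta$.
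\end{proof}

\section{Sharp sensitivity of the LSQC minimizer}\label{sec:sensitivity}

Fix $L<1$, $M\ge0$, $2<p\le\infty$ and $d_0>0$, and put
\[
\cK=\{\mu\in P_h:\ \|\mu\|_\infty\le L,\ \|\nabla_h\mu\|_p\le M\}.
\]
For suitable $M$, this class contains, for every $h$, the facewise averages of any given coefficient in $W^{1,p}(\DD)$ that is bounded by $L$. In this section constants depend only on $\kappa,L,M,p,d_0$.

\begin{theorem}[sharp sensitivity]\label{thm:main}
There is $h_0>0$ such that the following holds when $h\le h_0$ and $d\ge d_0$. For all $\mu,\nu\in\cK\setminus\Sigma$,
\begin{equation}\label{eq:main1}
\|f_\mu-f_\nu\|_\HH\le\frac{C}{\delta(\mu)\,\delta(\nu)}\,\|\mu-\nu\|_{1,p}.
\end{equation}
This is sharp at every $\mu\in\cK\setminus\Sigma$:
\begin{align}
\sup_{\|\xi\|_{1,p}\le1}\|\cF'(\mu)\xi\|_\HH&\asymp\delta(\mu)^{-2},\label{eq:main2}\\
\sup_{\|\xi\|_\infty\le1}\|X'(\mu)\xi\|_{\ell^2}&\asymp h^{-2}\delta(\mu)^{-2}\asymp h^{-2}+\dist_{L^2}(\mu,\Sigma)^{-2}.\label{eq:main3}
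\end{align}
\end{theorem}

The proof uses six lemmas. In all of them $\mu\in\cK$, $d\ge d_0$ and $h$ is small. By (Q1) we can fix $s\in(2,p)$ with $L\|S\|_{L^s\to L^s}<1$.

\begin{lemma}[a priori estimate]\label{lem:apriori}
Every $f\in V_h$ satisfies $\|f\|_\HH\le C(\|f\|_2+\|D_\mu f\|_*)$.
\end{lemma}

\begin{proof}
Put $a=\partial f$ and $r=D_\mu f$. Since $\db f=\mu a+r$, it suffices to bound $\|a\|_{1,2}$. By \eqref{eq:edge},
\begin{equation}\label{eq:pointwise}
(1-L)\nabla_ha\le|a|\,\nabla_h\mu+\nabla_hr .
\end{equation}
Thus $\|\nabla_ha\|_2\le C(\|a\|_q+\|r\|_*)$ with $1/q=1/2-1/p$. For every $\tau>0$ we have $\|a\|_q\le\tau\|a\|_{2q}+C_\tau\|a\|_2$. By \eqref{eq:sobolev} and absorption,
\[
\|a\|_{1,2}\le C(\|a\|_2+\|r\|_*).
\]
For $0<\tau<1$ let $\chi=\min\{1,\dist(\cdot,\partial\Omega)/\tau\}$. Integration by parts and \eqref{eq:J} give
\begin{align*}
\|a\|_2^2&=\int(1-\chi)|a|^2+\int\chi a\,\overline{(a-Ja)}-\int f\,\partial(\chi\overline{Ja})\\
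&\le C(\tau^{1/2}+h)\|a\|_{1,2}^2+C\tau^{-1}\|f\|_2\|a\|_{1,2}.
\end{align*}
For small $\tau$ and $h$, these two estimates prove the lemma.
\end{proof}

\begin{lemma}[approximate solutions]\label{lem:approx}
\leavevmode
\begin{enumerate}
\item There are $w_1\in V_h$ with $w_1(p_1)=0$, $w_1(p_2)=1$, and $w_2\in V_{h,0}$ with $\|w_2\|_2\ge c$, such that
\[
\|w_j\|_\HH+\|\nabla w_j\|_\infty+h^{-1}\|D_\mu w_j\|_s\le C,\qquad j=1,2.
\]
\item For every $\phi\in P_h$ there is $w\in V_{h,0}$ with $\|w\|_\HH+\|D_\mu w-\phi\|_*\le C\|\phi\|_{1,2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat\mu$ be the extension of $J\mu$ supported in $2\DD$. Then $|\hat\mu|\le L$ and $\|\nabla\hat\mu\|_{L^p(\CC)}\le C$. Let $t\in\{2,s\}$, $1/q=1/t-1/p$ and $k=L\|S\|_{L^t\to L^t}<1$. On $\CC$, write $\|\nabla\psi\|_t=\|\psi_x\|_t+\|\psi_y\|_t$. By (Q1) and the Gagliardo--Nirenberg inequality,
\[
\|\nabla(\hat\mu S\psi)\|_t\le k\|\nabla\psi\|_t+C\|\psi\|_q\le\tfrac{1+k}2\|\nabla\psi\|_t+C\|\psi\|_t .
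\]
So $\hat\mu S$ has norm at most $(1+k)/2$ on $W^{1,t}(\CC)$, normed by $\|\nabla\psi\|_t+A\|\psi\|_t$ with $A$ a large constant. For $\hat\phi$ supported in $2\DD$, the function $W=\mathcal C(I-\hat\mu S)^{-1}\hat\phi$ therefore satisfies
\begin{equation}\label{eq:continuum}
\db W-\hat\mu\,\partial W=\hat\phi,\qquad\|W\|_{L^\infty(\CC)}+\|W\|_{W^{2,t}(\Omega)}\le C\|\hat\phi\|_{W^{1,t}(\CC)}.
\end{equation}

Let $I_h$ be nodal interpolation. For any $W\in W^{2,t}(\Omega)$ we have $\|\nabla(W-I_hW)\|_t\le Ch\|\nabla^2W\|_t$ and $\|\nabla I_hW\|_\infty\le C\|\nabla W\|_\infty$. By the scaled trace inequality, $\nabla I_hW|_T$ differs from the mean of $\nabla W$ over an edge of $T$ by at most $C\|\nabla^2W\|_{L^2(T)}$. This bounds the jumps of $\nabla I_hW$. Since $\|\hat\mu-\mu\|_p\le Ch$ and $\|\partial W\|_q\le C\|W\|_{W^{2,t}(\Omega)}$, we obtain
\begin{equation}\label{eq:interpolation}
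\|I_hW\|_\HH+h^{-1}\|D_\mu I_hW-(\db W-\hat\mu\,\partial W)\|_t\le C\|W\|_{W^{2,t}(\Omega)}.
\end{equation}

Let $F$ be the map in (Q2) for $\hat\mu$. By \eqref{eq:continuum}, $F$ is bounded in $W^{2,s}(\Omega)$ and $|F-z|\le C$ on $\CC$. So $|F(z)-F(p_1)|\ge1$ for some $z$ with $|z-p_1|\le C$, and (Q2) gives $|F(p_2)-F(p_1)|\ge c$. Put
\[
G=\frac{F-F(p_1)}{F(p_2)-F(p_1)},\qquad w_1=I_hG,\qquad w_2=I_h\big(G(1-G)\big).
\]
Both $G$ and $G(1-G)$ solve the homogeneous equation. They are bounded in $W^{2,s}(\Omega)$, and hence in $W^{1,\infty}(\Omega)$. The upper bounds in part 1 follow. At some point of the segment between the pins, $\operatorname{Re}G=\frac12$ and so $|G(1-G)|\ge\frac14$. The Lipschitz bound then gives $\|w_2\|_2\ge c$ for small $h$.

For part 2, take $t=2$ and let $\hat\phi$ be the extension of $J\phi$. With $W$ from \eqref{eq:continuum}, set $w=I_hW-W(p_1)-(W(p_2)-W(p_1))w_1$. Now apply \eqref{eq:J} and \eqref{eq:interpolation}.
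\end{proof}

\begin{lemma}[H\"older continuity with an error]\label{lem:morrey}
Let $2<t\le\infty$, and let $b,G,\rho\in P_h$ satisfy $G,\rho\ge0$ and $\nabla_hb\le G+\rho$. There is $R\in P_h$ with $R\ge0$ and $\|R\|_q\le C_q\|\rho\|_2$ for all $q<\infty$, such that
\[
|b_T-b_{T'}|\le C(\kappa,t)\,\|G\|_t\,|z_T-z_{T'}|^{1-2/t}+R_T+R_{T'}\qquad\text{for all faces }T,T'.
\]
\end{lemma}

\begin{proof}
Put $R_T=C\int_\Omega\rho^\sharp(y)(|z_T-y|+h)^{-1}dy$ with $C$ large. Then $R(x)\le C\int_\Omega\rho^\sharp(y)|x-y|^{-1}dy$. This potential is bounded from $L^2(\Omega)$ to $L^q(\Omega)$ for $q<\infty$, by Young's convolution inequality. Because $\rho^\sharp$ is facewise constant, $R_T$ dominates both $h\rho^\sharp_T$ and $\int_\Omega\rho^\sharp(y)|z_T-y|^{-1}dy$.

For $T\ne T'$ let $l=|z_T-z_{T'}|\ge ch$. Apply \eqref{eq:riesz} to $Jb$ on $\Omega\cap\{|z-z_T|<2l\}$, at both barycenters, and use \eqref{eq:J}. By H\"older's inequality, the terms containing $G^\sharp$ are at most $C\|G\|_tl^{1-2/t}$. Finally, $|b_T-Jb(z_T)|\le C\|G\|_th^{1-2/t}+Ch\rho^\sharp_T$, and likewise for $T'$.
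\end{proof}

Given a small parameter $\eps>0$, call a union of faces $B$ \emph{negligible} if $|B|\le C_N\eps^N$ for every $N$, with $C_N$ depending only on $N$ and the fixed data. If $\|\rho\|_2\le C\sqrt\eps$ in Lemma \ref{lem:morrey}, then $\{R>\tau\}$ is negligible for every fixed $\tau>0$. If $B$ is negligible, $\|G\|_t\le C$ and $q<t$, then $\|G\|_{L^q(B)}\le C\eps$.

\begin{lemma}[structure of almost null vectors]\label{lem:structure}
There are $\eps_0>0$ and a disk $\Delta\subset\frac12\DD$, depending only on the fixed data, with the following property. Put $\lambda(f)=\int_\Delta\partial f$. Suppose that $0<\eps\le\eps_0$ and that $v\in V_h$ satisfies $v(p_1)=0$, $\|v\|_2=1$ and $\|D_\mu v\|_*\le\eps$. Then $|\lambda(v)|\ge c$, and there is $u\in P_h$ such that $e^u=\partial v$ outside a negligible set and
\begin{equation}\label{eq:u}
\|u\|_\infty\le C,\qquad\big\|[u+\log(1+\omega\mu)]\big\|_{\ell^2}\le C\eps .
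\end{equation}
\end{lemma}

\begin{proof}
Put $a=\partial v$ and $r=D_\mu v$. Lemma \ref{lem:apriori} gives $\|a\|_{1,2}\le C$. Also $1\le C\|\nabla v\|_4\le C(\|a\|_4+\eps)$, so $\|a\|_4\ge c$.

\emph{Step 1: a lower bound for $|a|$.} Let $y=\log(|a|+\sqrt\eps)$. By \eqref{eq:edge},
\[
\nabla_hy\le C\big(\nabla_h\mu+\eps^{-1/2}\nabla_hr\big).
\]
The last term has $L^2$ norm at most $C\sqrt\eps$. Averaging Lemma \ref{lem:morrey} over $T'$ gives $|y-y_\Omega|\le C$ outside a negligible set $B_1$. Since $\|a\|_{L^4(B_1)}\le C\eps$ and $\|a\|_4\ge c$, we have $e^{y_\Omega}\ge c$. Thus $|a|\ge c_1$ outside $B_1$, for a constant $c_1>0$.

\emph{Step 2: a logarithm.} By \eqref{eq:pointwise}, $\nabla_ha\le C(G+\nabla_hr)$, where $G=(1+|a|)(1+\nabla_h\mu)$ satisfies $\|G\|_s\le C$. Let $R$ be given by Lemma \ref{lem:morrey} for $a$. Put $\tau=c_1/100$ and $B=B_1\cup\{R>\tau\}$, and call the faces outside $B$ good. For good faces,
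\[
|a_T-a_{T'}|\le C|z_T-z_{T'}|^{1-2/s}+2\tau\le C_2|z_T-z_{T'}|+3\tau .
\]
Define $\operatorname{Re}\tilde a(z)=\min_{T\text{ good}}(\operatorname{Re}a_T+C_2|z-z_T|)$, and define $\operatorname{Im}\tilde a$ in the same way. Then $\tilde a$ is $2C_2$-Lipschitz, and $|\tilde a(z_T)-a_T|\le6\tau$ on good faces.

Every point of $\Omega$ is within $C\eps+h$ of a good barycenter, and some good face has $|a_T|\le C$. Hence $c_1/2\le|\tilde a|\le C$ on $\Omega$. As $\Omega$ is convex, $\tilde a$ has a logarithm whose supremum and Lipschitz constant are at most $C$. Let $\Pi$ be the nearest-point projection onto $\{|z-1|\le\frac12\}$, and put
\[
u_T=\log\tilde a(z_T)+\log\Pi\big(a_T/\tilde a(z_T)\big),
\]
with the principal branch in the second term. Then $\|u\|_\infty\le C$, and $e^u=a$ on good faces.

\emph{Step 3: the jumps.} Let $j=[u+\log(1+\omega\mu)]$. On an edge between two good faces, \eqref{eq:edge} gives
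\[
e^j=1-\frac{\omega[r]}{(1+\omega\mu^-)a^-}.
\]
Here $|[r]|\le C\eps$, and $|\operatorname{Im}j|\le Ch+\pi/3+\pi<3\pi/2$. So $j$ is the principal logarithm of the right side, and $|j|\le C|[r]|$. On an edge of a face $T\subset B$, the definition of $u$ gives
\[
|j|\le C\big(h+h|a_T|+|[a]|+|[\mu]|\big)\le Ch(G+\nabla_hr)_T .
\]
Therefore $\|j\|_{\ell^2}\le C(\|G\|_{L^2(B)}+\|r\|_*)\le C\eps$.

Finally, let $\Delta$ be centered at $0$, with a fixed radius so small that $|a-\tilde a(0)|\le c_1/4$ on $\Delta\setminus B$. Then $|\lambda(v)|\ge c_1|\Delta|/4-C\eps\ge c$.
\end{proof}

In this situation we also have $\|u\|_{1,2}\le C$ and $\|e^u-\partial v\|_4\le C\eps$. Moreover, Lemmas \ref{lem:apriori} and \ref{lem:structure} imply
\begin{equation}\label{eq:gap}
\|f\|_\HH\le C\|D_\mu f\|_*\qquad\text{if }f\in V_h,\ f(p_1)=0,\ \lambda(f)=0 .
\end{equation}
So the system can degenerate in at most one direction. We measure this degeneration by
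\[
\sigma(\mu)=\min\{\|D_\mu v\|_*:\ v\in V_{h,0},\ \|v\|_2=1\}.
\]

\begin{lemma}[distance to the singular set]\label{lem:distance}
$\sigma(\mu)\asymp\delta(\mu)$.
\end{lemma}

\begin{proof}
Both quantities vanish exactly on $\Sigma$. Also $\delta\le1$, and testing with $w_2$ gives $\sigma\le C$. It suffices to show, for $\mu\notin\Sigma$, that when one of them is small, the other is at most a constant times it. By Morrey's inequality and the Hahn--Banach theorem, there is a complex linear functional $\cP$ on $P_h^2$ with
\[
|\cP(a,b)|\le C(\|a\|_4+\|b\|_4),\qquad\cP(\partial f,\db f)=f(p_2)-f(p_1)\quad(f\in V_h).
\]

\emph{Proof that $\delta\le C\sigma$.} Let $\eps=\sigma(\mu)$ be small, let $v$ attain it, and take $u$ from Lemma \ref{lem:structure}. Give $P_h^2$ the norm $\|\zeta\|_{1,2}+\|m\|_*$, and define
\[
\Psi(\zeta,m)=\Big(\big[u+\zeta+\log(1+\omega(\mu+m))\big],\ \cP\big(e^{u+\zeta},(\mu+m)e^{u+\zeta}\big)\Big).
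\]
The target carries the Euclidean norm. On a ball of fixed small radius we have $\|\mu+m\|_\infty\le(1+L)/2$. There $\Psi$ is holomorphic, and it is bounded by \eqref{eq:sobolev} and \eqref{eq:u}. Cauchy's estimate gives $\|\Psi'(x)-\Psi'(0)\|\le C\|x\|$ on the ball of half the radius. Since $\cP(\partial v,\db v)=0$ and $\|e^u-\partial v\|_4\le C\eps$, we have $\|\Psi(0)\|\le C\eps$.

The derivative is $\Psi'(0)=(\cL_\mu,\cP')$, where $\cP'(\zeta,m)=\cP(e^u\zeta,e^u(\mu\zeta+m))$ has norm at most $C$. Put
\[
x_1=(e^{-u}\partial w_1,\ e^{-u}D_\mu w_1).
\]
Then $\cP'(x_1)=1$. Also $\|x_1\|\le C$, because $u$ and $\partial w_1$ are bounded in both $\|\cdot\|_\infty$ and $\|\cdot\|_{1,2}$. The bounded quantity $\partial w_1+\omega\db w_1$ has no jump, so
\[
\cL_\mu x_1=(\partial w_1+\omega\db w_1)\big[e^{-u}(1+\omega\mu)^{-1}\big],\qquad\|\cL_\mu x_1\|_{\ell^2}\le C\eps .
\]
Let $Q_0$ be the right inverse in Proposition \ref{prop:onto}, and let $x_2=x_1-Q_0\cL_\mu x_1$. Then $\cL_\mu x_2=0$ and $|\cP'(x_2)|\ge\frac12$. Hence
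\[
Q(\eta,t)=Q_0\eta+\frac{t-\cP'(Q_0\eta)}{\cP'(x_2)}\,x_2
\]
is a right inverse of $\Psi'(0)$ with norm at most $C$.

For small $\eps$, the map $z\mapsto z-\Psi(Qz)$ is a $\frac12$-contraction of the ball $\|z\|\le2\|\Psi(0)\|$ into itself. So $\Psi(\zeta,m)=0$ for some pair with $\|m\|_*\le C\eps$. By Proposition \ref{prop:edge}, there is $g\in V_h$ with $\partial g=e^{u+\zeta}$ and $\db g=(\mu+m)\partial g$. The second component of $\Psi$ gives $g(p_1)=g(p_2)$. Thus $\mu+m\in\Sigma$, and $\delta(\mu)\le C\eps$.

\emph{Proof that $\sigma\le C\delta$.} Let $\delta(\mu)$ be small. Choose $\nu=\mu+m\in\Sigma$ with $\eps:=\|m\|_*\le2\delta(\mu)$. Then $\|\nu\|_\infty\le(1+L)/2$ and $\max|[\nu]|\le C(h^{1-2/p}+\eps)$. So there are $g\in V_{h,0}\cap\ker D_\nu$ and $y$ satisfying \eqref{eq:log} for $\nu$. We have $\nabla_hy\le C(\nabla_h\mu+\nabla_hm)$, and hence $\|y\|_{1,2}\le C$. By Lemma \ref{lem:morrey}, $|y|\le C_3$ outside a negligible set $B$.

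Let $u$ be the pointwise projection of $y$ onto $\{|z|\le C_3\}$. Then
\[
\|[u-y]\|_{\ell^2}\le C\|\nabla_hy\|_{L^2(B)}\le C\eps,\qquad\|e^u-e^y\|_4\le C\eps ,
\]
where the second bound uses $\|e^y\|_8\le C$. Thus $u$ satisfies \eqref{eq:u}, and $|\cP(e^u,\mu e^u)|\le C\eps$. In particular $\|[(1+\omega\mu)e^u]\|_{\ell^2}\le C\eps$. Proposition \ref{prop:onto} for the zero coefficient gives
\[
[(1+\omega\mu)e^u]=[\zeta+\omega k],\qquad\|\zeta\|_{1,2}+\|k\|_*\le C\eps .
\]
So there is $v_1\in V_h$ with $v_1(p_1)=0$, $\partial v_1=e^u-\zeta$ and $\db v_1=\mu e^u-k$. It satisfies $|v_1(p_2)|\le C\eps$ and $D_\mu v_1=\mu\zeta-k$.

Take $w$ from Lemma \ref{lem:approx} for $\phi=\mu\zeta$, and put $v=v_1-w-v_1(p_2)w_1\in V_{h,0}$. Then $\|D_\mu v\|_*\le C\eps$ and $\|\partial v\|_2\ge c$. Lemma \ref{lem:apriori} gives $\|v\|_2\ge c$, so $\sigma(\mu)\le C\eps$.
\end{proof}

For $\mu\notin\Sigma$, Lemmas \ref{lem:apriori} and \ref{lem:distance} give
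\begin{equation}\label{eq:coercive}
\|v\|_\HH\le C\delta(\mu)^{-1}\|D_\mu v\|_*,\qquad v\in V_{h,0}.
\end{equation}
Comparing $f_\mu$ with $w_1$, and applying \eqref{eq:coercive} to $f_\mu-w_1$, we obtain
\begin{equation}\label{eq:size}
\|D_\mu f_\mu\|_*\le C,\qquad\|f_\mu\|_\HH\le C\delta(\mu)^{-1}.
\end{equation}

\begin{lemma}[lower bound for the derivative]\label{lem:lower}
If $\mu\notin\Sigma$, then
\[
\Gamma:=\sup_{\|\eta\|_\infty\le1}\|\cF'(\mu)(h\eta)\|_2\ge c\,\delta(\mu)^{-2}.
\]
\end{lemma}

\begin{proof}
Write $f=f_\mu$, $\sigma=\sigma(\mu)$, $\cD=h^{-1}D_\mu$ and $r=\cD f$. By \eqref{eq:difference}, $\cF'(\mu)(h\eta)=A_1\eta+A_2\eta$, where $A_j\eta\in V_{h,0}$ are defined by
\[
\langle\cD A_1\eta,\cD v\rangle=\langle\eta\,\partial f,\cD v\rangle,\qquad\langle\cD A_2\eta,\cD v\rangle=\langle r,\eta\,\partial v\rangle,\qquad v\in V_{h,0}.
\]
The map $A_1$ is complex linear and $A_2$ is antilinear. Evaluating their sum at $\eta$ and $i\eta$ shows that $\|A_j\eta\|_2\le\Gamma\|\eta\|_\infty$ for $j=1,2$. Let $\sigma_0\le\eps_0$ be a small constant.

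\emph{Case 1: $\sigma\le\sigma_0$.} Let $v_0$ attain $\sigma$ and put $r_0=\cD v_0/\sigma$. Then $\|r_0\|_2=1$, $\langle r,r_0\rangle=0$, and $\langle\cD v,\cD v_0\rangle=\sigma^2\langle v,v_0\rangle$ on $V_{h,0}$. Test the equations for $A_j$ with $v_0$ and take the supremum over $\eta$. This gives
\begin{equation}\label{eq:twoterms}
\sigma^2\Gamma\ge\max\Big\{\sigma\int|r_0|\,|\partial f|,\ \int|r|\,|\partial v_0|\Big\}.
\end{equation}
We will use the following implication, valid for small $\sigma_0$:
\begin{equation}\label{eq:spread}
\|g\|_2\le C\ \text{ and }\ |\langle g,\cD w_1\rangle|\ge c\quad\Longrightarrow\quad\int|g|\,|\partial v_0|\ge c'.
\end{equation}
Indeed, $\|\cD w_1\|_s\le C$ bounds $\|g\|_{s/(s-1)}$ from below. Interpolation with $L^2$ then bounds $\|g\|_1$ from below. By Lemma \ref{lem:structure} with $\eps=\sigma$, $|\partial v_0|$ is bounded below outside a negligible set, on which $|g|$ has integral at most $C\sigma$.

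Put $t=\lambda(f)/\lambda(v_0)$ and $\tilde f=f-tv_0$. By \eqref{eq:size} and Lemma \ref{lem:distance}, $|t|\sigma\le C$. By \eqref{eq:gap},
\[
1=\tilde f(p_2)\le C\|\tilde f\|_\HH\le C(\|r\|_2+|t|\sigma)\le C .
\]
So $\|r\|_2\ge c$ or $|t|\sigma\ge c$. In the first case, $w_1-f\in V_{h,0}$ gives $\langle r,\cD w_1\rangle=\|r\|_2^2$, and \eqref{eq:spread} bounds the second term in \eqref{eq:twoterms} from below. In the second case,
\[
\langle\cD w_1,r_0\rangle=\langle\cD(w_1-f),r_0\rangle=\sigma\langle w_1-f,v_0\rangle=-t\sigma+O(\sigma).
\]
So \eqref{eq:spread} applies to $r_0$, and
\[
\sigma\int|r_0|\,|\partial f|\ge|t|\sigma\int|r_0|\,|\partial v_0|-C\sigma\ge c .
\]
In both cases $\Gamma\ge c\sigma^{-2}$, and Lemma \ref{lem:distance} applies.

\emph{Case 2: $\sigma>\sigma_0$.} We must show that $\Gamma\ge c$. Now $\|f\|_\HH\le C$. We claim that for each $\beta\in(0,1)$ there is $\tau>0$, depending only on $\beta$ and the fixed data, such that
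\[
|\{|\partial f|<\tau\}|\le\beta\qquad\text{whenever }h\le\tau .
\]
Otherwise there are domains $\Omega_n$, meshes and minimizers $f_n$ violating this with $h_n\le\tau_n\to0$. Extend the $f_n$ to $\overline\DD$ with uniformly bounded $C^{1/2}$ norms. Along a subsequence, $\Omega_n$ converges in the Hausdorff sense to a convex domain $\Omega_\infty$, the pins converge, and $f_n\to f_\infty$ uniformly. The limit takes the values $0$ and $1$ on $\overline{\Omega_\infty}$, so it is nonconstant.

By \eqref{eq:J} and Rellich's theorem, $\nabla f_n\to\nabla f_\infty$ in $L^2_{\rm loc}(\Omega_\infty)$. The residuals are $O(h_n)$ in $L^2$, so $|\db f_\infty|\le L|\partial f_\infty|$. By (Q3), $\partial f_\infty\ne0$ almost everywhere. Since the area of $\Omega_n\triangle\Omega_\infty$ tends to zero, $|\{|\partial f_n|<\tau_n\}|\to0$. This contradiction proves the claim.

Let $E=\{|\partial f|\ge\tau,\ |\cD w_2|\le1/\beta\}$, so that $|\Omega\setminus E|\le C\beta$. Let $\eta=\cD w_2/\partial f$ on $E$ and $\eta=0$ elsewhere. Then $\cD(w_2-A_1\eta)$ is the orthogonal projection of $\mathbf 1_{\Omega\setminus E}\cD w_2$ onto $\cD V_{h,0}$. Hence
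\[
\|w_2-A_1\eta\|_2\le\sigma_0^{-1}\|\cD w_2\|_{L^2(\Omega\setminus E)}\le C\beta^{1/2-1/s}.
\]
For a fixed small $\beta$ we get $\|A_1\eta\|_2\ge c$, while $\|\eta\|_\infty\le1/(\beta\tau)$. Thus $\Gamma\ge c$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The residual $D_\mu f_\mu$ is orthogonal to $D_\mu V_{h,0}$. So Lemma \ref{lem:approx}(2) and \eqref{eq:size} give
\begin{equation}\label{eq:negative}
h^{-2}|\langle D_\mu f_\mu,\phi\rangle|\le C\|\phi\|_{1,2},\qquad\phi\in P_h .
\end{equation}
By symmetry assume $\delta(\nu)\ge\delta(\mu)$, and put $\xi=\nu-\mu$. Lemma \ref{lem:approx}(2) for $\nu$ provides $w\in V_{h,0}$ with
\[
\|w\|_\HH+\|D_\nu w-\xi\,\partial f_\mu\|_*\le C\|\xi\,\partial f_\mu\|_{1,2}\le C\delta(\mu)^{-1}\|\xi\|_{1,p}.
\]
Insert $v=f_\nu-f_\mu-w$ in \eqref{eq:difference}. By \eqref{eq:negative}, and then \eqref{eq:coercive} for $\nu$,
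\[
\|D_\nu v\|_*^2\le C\|\xi\|_{1,p}\big(\delta(\mu)^{-1}\|D_\nu v\|_*+\|v\|_\HH\big)\le C\delta(\mu)^{-1}\|\xi\|_{1,p}\|D_\nu v\|_* .
\]
Applying \eqref{eq:coercive} once more proves \eqref{eq:main1}.

Use \eqref{eq:main1} in the larger class with parameters $(1+L)/2$ and $M+1$, and let $\nu\to\mu$. Since $\delta$ is continuous, the left side of \eqref{eq:main2} is at most $C\delta(\mu)^{-2}$. By \eqref{eq:inverse} it is at least $c\Gamma$. Together with Lemma \ref{lem:lower}, this proves \eqref{eq:main2} and $\Gamma\asymp\delta(\mu)^{-2}$. The left side of \eqref{eq:main3} is comparable to $h^{-2}\Gamma$, which finishes the proof.
\end{proof}

The factor $\delta$ can be removed under an explicit condition.

\begin{corollary}[mesh-independent stability]\label{cor:uniform}
There is $c_0=c_0(\kappa,L,p)>0$ with the following property. If $Md^{1-2/p}\le c_0$, $d\ge d_0$ and $h\le h_0$, then $\delta\ge c$ on $\cK$. In particular the minimizer is unique throughout $\cK$, and
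\[
\|f_\mu-f_\nu\|_\HH\le C\|\mu-\nu\|_{1,p}\qquad\text{for all }\mu,\nu\in\cK .
\]
\end{corollary}

\begin{proof}
Put $\gamma=Md^{1-2/p}$ and $U=\Omega\cap\{|z-p_1|<2d\}$. Constants $C'$ depend only on $\kappa,L,p$. Suppose $\sigma(\mu)\le\eps\le\eps_0$, let $v$ attain $\sigma(\mu)$, and take $u$ from Lemma \ref{lem:structure}. By \eqref{eq:u}, $\nabla_hu\le(1-L)^{-1}\nabla_h\mu+\rho$ with $\|\rho\|_2\le C\eps$. For faces meeting $U$, Lemma \ref{lem:morrey} gives
\[
|u_T-u_{T'}|\le C'\gamma+R_T+R_{T'},\qquad|\mu_T-\mu_{T'}|\le C'\gamma,\qquad\|R\|_4\le C\eps .
\]
Choose such a face $T_0$ with $R_{T_0}\le C\eps$. If $c_0$ is small, then $|e^{u-u_{T_0}}-1|\le C'\gamma+C(R+\eps)$ on $U$, because $u$ is bounded. Hence $v_1=e^{-u_{T_0}}v-(z+\mu_{T_0}\bar z)$ satisfies $\|\nabla v_1\|_{L^4(U)}\le C'\gamma d^{1/2}+C\eps$. Since $v$ vanishes at both pins, \eqref{eq:riesz} yields
\[
(1-L)d\le|v_1(p_2)-v_1(p_1)|\le C'\gamma d+C\eps .
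\]
If $C'c_0\le(1-L)/2$, this forces $\eps\ge c$. So $\sigma\ge c$ on $\cK$. Now apply Lemma \ref{lem:distance} and \eqref{eq:main1}.
\end{proof}

When $\mu$ is induced by a piecewise linear map, the sensitivity can be read off from the image.

\begin{corollary}\label{cor:induced}
In the setting of Theorem \ref{thm:main}, suppose that $D_\mu f_\mu=0$. Then $\delta(\mu)^{-1}\asymp\diam f_\mu(\Omega)$. So the norm in \eqref{eq:main2} is comparable to $(\diam f_\mu(\Omega))^2$.
\end{corollary}

\begin{proof}
By \eqref{eq:size}, $\diam f_\mu(\Omega)\le C\delta(\mu)^{-1}$. By \eqref{eq:gap}, $\lambda(f_\mu)\ne0$. Given $v\in V_{h,0}$, choose $t$ so that $\tilde v=v-tf_\mu$ has $\lambda(\tilde v)=0$. Then $|t|=|\tilde v(p_2)|\le C\|\tilde v\|_\HH\le C\|D_\mu v\|_*$. Hence $\sigma(\mu)^{-1}\le C(1+\|f_\mu\|_2)\le C\diam f_\mu(\Omega)$.
\end{proof}

We return to the constant in \eqref{eq:XL}.

\begin{corollary}[best constant]\label{cor:best}
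Let $d\ge d_0$ and $h\le h_0(\kappa,d_0)$. For every $0<L<L_*$,
\[
\Lambda(L)\asymp h^{-2}+\dist_{L^2}(\cB_L,\Sigma)^{-2},
\]
with constants depending only on $\kappa$ and $d_0$. If $L\le c(\kappa)h$, then $\Lambda(L)\asymp h^{-2}$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:range}, $L\le Ch/d_0\le\frac12$. Every $\mu\in\cB_L$ has $\|\nabla_h\mu\|_\infty\le6L/h\le C/d_0$. So Theorem \ref{thm:main} applies with $p=\infty$ and with parameters depending only on $\kappa$ and $d_0$. On the convex body $\cB_L$, the best Lipschitz constant is the maximum of the norm in \eqref{eq:main3}. The last assertion follows from Corollary \ref{cor:uniform} with $M=c_0/2$.
\end{proof}

\begin{remark}
A full derivative of the coefficient is needed in \eqref{eq:main1}. Suppose that a family of norms satisfies $\|\xi\|\le o(h^{-1})\|\xi\|_\infty$, as the discrete H\"older norms of exponent less than one do. By Lemma \ref{lem:lower}, the derivative from these norms to $L^2$ tends to infinity as $h\to0$, at every $\mu\in\cK\setminus\Sigma$.
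\end{remark}

\section{Examples}\label{sec:examples}

Both examples use one observation. Suppose that, on the faces around an interior vertex, $\mu=\alpha\mathbf 1_{T_0}$, where $T_0$ is one of these faces and $0<\alpha\le\frac12$. Let $e,e'$ be the edges of $T_0$ at the vertex. Summing the identity in \eqref{eq:edge} around the vertex gives $\alpha|\omega_e-\omega_{e'}|\,|(\partial f)_{T_0}|\le C\max|D_\mu f|$. The factor $|\omega_e-\omega_{e'}|$ is twice the sine of an angle of $T_0$. Using \eqref{eq:edge} again, we get
\begin{equation}\label{eq:star}
\max|\nabla f|\le C\alpha^{-1}\max|D_\mu f|,\qquad f\in V_h,
\end{equation}
with all maxima taken over the faces around the vertex.

\subsection{The Exponent $p=2$}
The regularizer used in \cite{XL} is $\int|\nabla\mu|^2$. This is exactly the exponent at which uniform stability is lost.

\begin{proposition}
Consider any sequence of meshes and pins with $h\to0$, $\kappa$ fixed and $d\ge d_0$. There are coefficients $\mu$ with $\|\mu\|_\infty+\|\mu\|_{1,2}\to0$ such that, for small $h$,
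\[
\delta(\mu)\ge c,\qquad\delta(0)\ge c,\qquad\|f_\mu-f_0\|_2\ge c .
\]
\end{proposition}

\begin{proof}
Choose a vertex $x$ with $|x|\le\frac14$ and $|x-(p_1+p_2)/2|\ge\frac18$, and move the origin to $x$. Put
\[
\alpha=(\log(1/h))^{-3/4},\qquad G(z)=z\max(|z|,h)^{-\alpha},\qquad g=I_hG,\qquad\varrho_T=h+|z_T| .
\]
On each face $\max(|z|,h)\asymp\varrho_T$. So $G$, and hence $g$, satisfies
\begin{equation}\label{eq:stretch}
|g-\varrho_T^{-\alpha}z|\le C\alpha\varrho_T^{1-\alpha},\qquad|\nabla(g-\varrho_T^{-\alpha}z)|\le C\alpha\varrho_T^{-\alpha}\qquad\text{on }T.
\end{equation}
Also $|\nabla^2G|\le C\alpha|z|^{-1-\alpha}$ for $|z|>h$. Thus $\mu_g=\db g/\partial g$ satisfies $|\mu_g|\le C\alpha$ and $\nabla_h\mu_g\le C\alpha/\varrho$. On the faces around $0$ we have $g=h^{-\alpha}z$ and $\mu_g=0$. Let $T_0$ be one of them, and put $\mu=\mu_g+\alpha\mathbf 1_{T_0}$. Then $\|\mu\|_\infty\le C\alpha$ and $\|\mu\|_{1,2}^2\le C\alpha^2\log(1/h)\to0$.

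Suppose $\nu\in\Sigma$ and $\|\nu\|_\infty+\|\nu\|_{1,2}\le\eps$, with $\eps$ small. By \eqref{eq:log} and \eqref{eq:sobolev}, some $v\in V_{h,0}$ has $\|\nabla(v-z)\|_4\le C\eps$. This forces $d\le C\eps$. With \eqref{eq:inverse}, we conclude that $\delta(\mu),\delta(0)\ge c$.

Next let $w=I_h(G^2)$. On a face $T$ it equals $2G(z_T)g+I_h\big((G-G(z_T))^2\big)$ plus a constant. So $|D_{\mu_g}w|\le Ch\varrho^{-2\alpha}$. On $T_0$ we also have $|\partial w|\le Ch^{1-2\alpha}$. Hence $\|D_\mu w\|_*\le C$. Moreover $w(p_2)-w(p_1)=p_2^2-p_1^2+o(1)$, and $|p_2^2-p_1^2|\ge d_0/4$. After an affine normalization $w$ is a competitor, so $\|D_\mu f_\mu\|_*\le C$. By \eqref{eq:star}, $|\nabla f_\mu|\le C/\alpha$ on the faces around $0$. Therefore $\|D_{\mu_g}f_\mu\|_2\le Ch$.

Let $t_0=ch$ be such that these faces cover $\{|z|\le t_0\}$. For $|z|\ge t_0$, \eqref{eq:stretch} gives $|g|\ge c|z|^{1-\alpha}$ and $|\partial g|\le C|z|^{-\alpha}$. Define
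\[
\Phi_t(f)=\frac1{2\pi i}\oint_{|z|=t}f\,g^{-2}\,dg,\qquad t_0\le t\le\tfrac14 .
\]
Subtracting $f_\mu(0)$ shows that $|\Phi_{t_0}(f_\mu)|\le Ch^\alpha/\alpha$. We have $df\wedge dg=-\partial g\,D_{\mu_g}f\,dz\wedge d\bar z$. By Stokes' theorem and the Cauchy--Schwarz inequality,
\[
|\Phi_t(f_\mu)-\Phi_{t_0}(f_\mu)|\le C\int_{t_0<|z|<t}|z|^{\alpha-2}|D_{\mu_g}f_\mu|\le Ch^\alpha .
\]
Since $h^\alpha/\alpha\to0$, we get $\Phi_t(f_\mu)\to0$ uniformly for $\frac18\le t\le\frac14$. On this annulus $g-z\to0$ in $W^{1,\infty}$, so $\Phi_t(f_0)=1/(p_2-p_1)+o(1)$. Thus $\oint_{|z|=t}|f_\mu-f_0|\,|dz|\ge c$ for these $t$. Integration in $t$ finishes the proof.
\end{proof}

\subsection{Graded Meshes}
Shape regularity, which is the hypothesis in \cite{XL}, cannot replace quasi-uniformity in Corollary \ref{cor:uniform}. Fix a mesh in which the faces containing $p_1$ do not meet $\partial\Omega$. Let $\mu=\alpha\mathbf 1_{T_0}$, where $T_0$ is a face at an interior vertex that is neither $p_1$ nor one of its neighbors.

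Cut each face containing $p_1$ along the copies of its opposite edge scaled towards $p_1$ by $2^{-j}$, $1\le j\le n$. Split each resulting trapezoid by a diagonal. These meshes are uniformly shape regular, and $\mu\notin\Sigma$ by \eqref{eq:star} and \eqref{eq:edge}.

Let $\chi\in V_h$ equal $j/n$ on the $j$-th cuts, $1$ at $p_1$, and $0$ on the unrefined faces. Then $1-\chi$ satisfies the pin conditions and $\|\nabla\chi\|_2^2\le C/n$. So $\|D_\mu f_\mu\|_2\to0$ as $n\to\infty$. By \eqref{eq:star} and \eqref{eq:edge}, $\nabla f_\mu\to0$ on the unrefined faces, and hence $f_\mu\to1$ there. This happens for every $\alpha\in(0,\frac12]$, while $f_0$ is a fixed nonconstant affine map. The operators are therefore not even equicontinuous at $\mu=0$.

\section{Conclusions}\label{sec:conclusions}

On quasi-uniform meshes, the Lipschitz estimate of \cite{XL} holds on a full ball of coefficients only up to a radius of order $h/d$. For coefficients bounded in discrete $W^{1,p}$ with $p>2$, and for any distortion bound $L<1$, Theorem \ref{thm:main} gives matching upper and lower bounds for the sensitivity. Apart from the loss of one derivative, the only source of instability in this class is a nearby coefficient whose exact solution sends both pins to the same point. The condition $Md^{1-2/p}\le c_0$ excludes such coefficients. So placing the pins far apart can create singular coefficients that closer pins avoid.

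Our constants are not explicit in $L$, $M$ and $d_0$, and we have treated only convex domains. Explicit constants, multiply connected domains and mildly graded meshes are left open.

\end{document}
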